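# Fully Dynamic $k$-Center Clustering with Few Reassignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic $k$-center algorithms are regarded as stable when they change few *centers*. We ask how many *points* must change cluster. Given at most $n$ points undergoing insertions and deletions, the task is to maintain a partition into $K\ge k$ clusters, each of diameter within a constant factor of the optimal $k$-center cost.

The answer is a staircase. With $\beta k$ clusters, for any fixed non-integer $\beta>1$ and large $k$, the optimal amortized number of reassignments is $\Theta((n/k)^{1/\lfloor\beta\rfloor})$. For fixed $k$ and $K$, it is $\Theta(n^{1/\ell})$, where $\ell=\lfloor (K-1)/(k-1)\rfloor$. With $k\cdot\mathrm{polylog}(n\Delta)$ clusters, where $\Delta$ is the aspect ratio, we obtain *an arbitrarily small constant number of reassignments per update*, in $\tilde O(k)$ update time against an adaptive adversary. The sparsifier of Bhattacharya et al. [NeurIPS'23, ICML'25] gives $O(\log(n/k))$ reassignments, and we show that it cannot be substantially improved without a dependence on $\Delta$. Our lower bounds hold even if all updates are known in advance.

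## 1 Introduction

In the *metric $k$-center* problem, we choose a set $S$ of at most $k$ points of a metric space $(V,d)$ so as to minimize $\max_{x\in V}d(x,S)$. We write $\mathrm{OPT}_k(V)$ for the minimum. In the *fully dynamic* setting, $V$ changes through point insertions and deletions, called *updates*. Throughout, $n$ bounds $|V|$, $\Delta$ bounds the aspect ratio, and $\tilde O(\cdot)$ hides factors polylogarithmic in $n$ and $\Delta$.

**The state of the art for dynamic $k$-center:** Stability is usually measured by the *recourse*, the number of changes to $S$ per update. Bateni et al. [BEF+23] maintain a $(2+\epsilon)$-approximation in $\tilde O(k/\epsilon)$ update time, with no bound on the recourse. Łącki et al. [ŁHG+24] and Forster and Skarlatos [FS25] obtain constant approximation with constant worst-case recourse. Bhattacharya, Costa, Farokhnejad, Lattanzi and Parotsidis [BCF+25] obtain constant approximation, constant recourse and $\tilde O(k)$ update time together. Grilnberger and Skarlatos [GS26] make these guarantees worst-case and robust to adaptive adversaries.

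**The stability of the clusters:** Low recourse does not make the clusters stable, since swapping one center can move half of the points. If each cluster is stored on its own machine, these moves are the cost that matters.

A *$K$-clustering* gives every point of $V$ a label, with at most $K$ labels in use. The points sharing a label form a *cluster*. The clustering is *$\alpha$-approximate* if every cluster has diameter at most $\alpha\cdot\mathrm{OPT}_k(V)$. A point is *reassigned* by an update if it is present before and after the update and its label changes.

For $K=k$ the situation is hopeless: repeatedly inserting and deleting one distant point forces two large clusters to merge and split. However, the algorithm of [BCF+25] is built on a *sparsifier*, adapted from [BCLP23] and [MP02], which maintains a $4$-approximate $O(k\log(n/k))$-clustering. It has $O(\log(n/k))$ layers, and it rebuilds a layer on $m$ points once every $\Omega(m)$ updates. Although [BCF+25] only analyze its centers, it follows that the sparsifier makes $O(\log(n/k))$ amortized reassignments. A few extra clusters therefore buy a great deal of stability, which raises the following question.

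> **Q: How many points must be reassigned per update, as a function of the number of clusters that we are allowed to use?**

**Our contribution:** Our first result answers the question when $K$ is a constant multiple of $k$.

**Theorem 1.1.** *Let $K\ge k\ge2$. Write $K=\ell(k-1)+r$ with $1\le r\le k-1$, let $q=\lceil k/r\rceil$, and suppose that $n\ge 4rq^{\ell^2}$.*

1. *There is an algorithm against adaptive adversaries that maintains an $88$-approximate $K$-clustering with $O(\ell\,(n/r)^{1/\ell})$ amortized reassignments and $\tilde O(k\,(n/r)^{1/\ell})$ amortized update time.*
2. *For every $\alpha\ge1$, there is an update sequence, in an ultrametric of aspect ratio at most $(2\alpha)^{2\ell+1}$, on which maintaining an $\alpha$-approximate $K$-clustering requires at least*
$$\Big(1-\frac rk\Big)\frac{(n/r)^{1/\ell}}{640\,\ell}-\frac12$$
*amortized reassignments.*

For constant $\ell$, the two bounds match up to a constant factor whenever $r/k$ is bounded away from $1$. In particular, they match for all fixed $k$ and $K$. They also match for $K=\lfloor\beta k\rfloor$, where $\beta$ is a fixed non-integer and $k$ and $n/k$ are large. Thus $1.01k$ and $1.99k$ clusters both give $\Theta(n/k)$ reassignments, while $2.01k$ clusters give $\Theta(\sqrt{n/k})$. Relaxing the approximation ratio does not change these exponents.

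Our second result shows that, with polylogarithmically more clusters, almost no point ever has to move.

**Theorem 1.2.** *For every $0<\epsilon\le1$, there is an algorithm against adaptive adversaries that maintains a $16$-approximate $O(\epsilon^{-2}k\log^7(n\Delta))$-clustering with at most $\epsilon$ amortized reassignments and $O(\epsilon^{-1}k\log^5(n\Delta))$ amortized update time.*

The size of the sparsifier of [BCF+25] does not depend on $\Delta$. Our third result shows that the dependence in Theorem 1.2 is unavoidable.

**Theorem 1.3.** *Let $\alpha,\beta\ge1$ and $N=\min\{n/k,\ \log\Delta/(2\log 2\alpha)\}$. Let $D$ be an integer with $1\le D<k$ and $\lceil4\beta(D+1)\rceil^D\le N$. There is an update sequence in an ultrametric on which maintaining an $\alpha$-approximate $\beta k$-clustering requires at least $D/4$ amortized reassignments.*

Suppose that $n\le\Delta\le2^{n/k}$. For any constant $R>0$ and $k>4R+1$, Theorems 1.2 and 1.3 show that $k(\log\Delta)^{\Theta(1)}$ clusters are necessary and sufficient for constant approximation with $R$ amortized reassignments.

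Suppose instead that $\Delta$ is unrestricted and $k\ge\log(n/k)$. Then any algorithm with $k\cdot\mathrm{polylog}(n/k)$ clusters makes $\Omega(\log(n/k)/\log\log(n/k))$ amortized reassignments. In this regime, the sparsifier of [BCF+25] is optimal up to a $\log\log$ factor.

**Related work:** Reassignments of clients have been studied for dynamic facility location [CHP+19, GKLX20], where the number of clusters is unconstrained. Work on *label-consistent* clustering [CFH+25, GGM25] considers a single transition: given an old clustering and a budget of label changes, find a good new clustering. We are not aware of earlier bounds relating the number of clusters to the number of reassignments over a sequence of updates.

The trade-off between $\ell$ static structures and $\ell n^{1/\ell}$ rebuilding cost goes back to Bentley and Saxe [BS80]. Their lower bounds concern strategies that merge whole structures, whereas ours apply to arbitrary labelings.

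### 1.1 Technical Overview

**Few extra clusters:** As in [BCLP23, BCF+25], we keep a hierarchy of levels. Each level clusters most of its input at a radius that remains valid for many deletions, and leaves the rest to the next level. To reach the exact steps of the staircase, a level may open only $k-1$ clusters. We achieve this using an algorithm for $k$-center with outliers and one cluster that all levels share.

**Obtaining constant reassignments:** Rebuilding a level costs $\Theta(1)$ reassignments per update, so a hierarchy of logarithmic depth has logarithmic cost. We instead design a layer that costs only $O(1/\gamma)$ per update, for any $\gamma$. It has two rules:

- New clusters are opened *empty*. They collect future arrivals, while points that have already been placed stay where they are.
- Only very small clusters are dissolved.

We open clusters at randomly chosen points, as in Meyerson's algorithm for online facility location [Mey01], and discard the smallest ones, as in the Space-Saving sketch [MAE05]. Each layer then increases the number of changes seen by the next layer by a factor of only $1+O(1/\gamma)$. This lets us chain $\Theta(\gamma)$ layers, enough to cover every distance scale at once. The analysis of [BCF+25] similarly chains dynamic independent sets that do not amplify recourse.

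**Lower bounds:** For Theorem 1.1, we arrange more than $K$ groups of points at decreasing distance scales, with increasing sizes. Some group always lacks a cluster of its own, and deleting a few outer points forces the algorithm to give it one. For Theorem 1.3, we delete the leaves of a tree in depth-first order, which forces a typical point to move at a constant fraction of the depths.

### 1.2 Preliminaries and Notations

Distinct points have distance in $[1,\Delta]$, with $\Delta\ge2$. The set $V$ starts empty, the values $n$ and $\Delta$ are known, and there are at most $\mathrm{poly}(n)$ updates. As in [BEF+23], we can query the distance between any two points inserted so far, including deleted ones, in $O(1)$ time. Logarithms are in base $2$, and $B(x,s)$ is the ball of radius $s$ around $x$.

An *adaptive adversary* chooses updates from a fixed metric space after seeing all of our past random choices. Our approximation guarantees hold with high probability (w.h.p.) over the whole sequence. Our bounds on clusters, reassignments and time always hold.

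**Definition 1.4 (Scales).** The *scales* are $0,1,2,4,\dots,2^{\lceil\log\Delta\rceil}$. We let $\lambda(V)$ be the smallest scale such that $V$ can be partitioned into at most $k$ sets of diameter at most $\lambda(V)$.

The clusters of an optimal solution have diameter at most $2\,\mathrm{OPT}_k(V)$. Hence
$$\lambda(V)\le4\,\mathrm{OPT}_k(V).\tag{1}$$

**Remark 1.5.** Choose one member of each cluster as its center, and replace it only when it leaves the cluster. An $\alpha$-approximate $K$-clustering with $R$ amortized reassignments then gives an $(\alpha,K/k)$-sparsifier in the sense of [BCF+25], with $O(1+R)$ amortized recourse. So Theorem 1.2 keeps both the centers and the labels stable.

## 2 Our Algorithm for Few Extra Clusters (Theorem 1.1, Part 1)

### 2.1 The Algorithm `Cover`

We use the following result of Charikar, Khuller, Mount and Narasimhan, viewing integer weights as multiplicities.

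**Lemma 2.1 ([CKMN01]).** *Given $t$ weighted points, an integer $j$ and a radius $s$, repeat the following $j$ times: find the point whose ball of radius $s$ has the most uncovered weight, and cover its ball of radius $3s$. This covers at least as much weight as any $j$ balls of radius $s$ centered at input points.*

By updating the uncovered weight of every ball whenever a point is covered, this procedure runs in $O(t^2)$ time.

Call $(U,j,z,\mu)$ *feasible* if, after discarding at most $z$ points, $U$ can be partitioned into at most $j$ sets of diameter at most $\mu$. The next lemma combines Lemma 2.1 with a standard sampling step (see [BVX19, DYW19]).

**Lemma 2.2.** *For $1\le j\le k$, there is a procedure `Cover`$(U,j,z,\mu)$ that runs in $O(|U|(k+\log n))$ time and either fails or returns at most $j$ disjoint clusters. These clusters contain all but $3z$ points of $U$, and each lies within distance $10\mu$ of a point of $U$, called its center. The procedure succeeds w.h.p. if $(U,j,z,\mu)$ is feasible, and always succeeds at the largest scale.*

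*Proof.* While more than $2z$ points remain, pick a remaining point $p$ uniformly at random, and remove all remaining points within distance $\mu$ of $p$. We call these the *group* of $p$. We fail if this takes more than $c(k+\log n)$ picks, for a large constant $c$.

Next, weight each pick by the size of its group, and apply Lemma 2.1 with $s=3\mu$. Each covered pick brings its group into the cluster of the ball that first covered it, so the clusters have radius at most $10\mu$. We fail if more than $3z$ points are left out. The running time and the claim about the largest scale are immediate.

Suppose that the input is feasible, and fix the $j$ sets that witness this. With probability at least $1/2$, a pick lies in one of these sets, and then it removes all that remains of that set. This can happen at most $j$ times. By a Chernoff bound, the first stage succeeds w.h.p.

The picks whose groups meet a given set are within distance $3\mu$ of each other. The groups that meet none of the sets have total size at most $z$. Hence $j$ balls of radius $3\mu$ cover all but $z$ of the weight. By Lemma 2.1, at most $2z+z$ points are left out. ∎

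### 2.2 Our Algorithm: `Levels`

We first assume that $r\ge2\ell$, and treat the other case in Section 2.4. Set
$$\rho=\lceil(n/r)^{1/\ell}\rceil,\qquad T_1=\lfloor(r-\ell)/4\rfloor+1,\qquad T_i=T_1\rho^{i-1},\qquad z_i=T_i-1.$$

There are $\ell$ levels, each of which *holds* some points in at most $k$ clusters. A point held by no level is a singleton cluster. An inserted point starts as a singleton, and a deleted point simply leaves its cluster.

After the $t$-th update, we go through $i=\ell,\dots,1$ and *rebuild* level $i$ if $T_i$ divides $t$. To do so, let $U$ be the set of points not held by any level above $i$. We run `Cover`$(U,k,z_i,\mu)$ for increasing scales $\mu$ until it succeeds. Level $i$ now holds the returned clusters.

Since $T_i$ divides $T_{i+1}$, rebuilding a level also rebuilds all lower levels.

### 2.3 Analysis of Our Algorithm

**Number of clusters:** A rebuild of level $i$ leaves out at most $3z_i$ points, and at most $z_i$ updates are completed before the update that triggers the next rebuild. Thus at most $4z_i$ points are not held by the levels $i,\dots,\ell$. In particular, there are at most $4z_1\le r-\ell$ singletons. The total number of clusters is at most $\ell k+r-\ell=K$.

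**Approximation ratio:** Consider a rebuild of level $i$ on a set $U$. Let $\mu^\circ$ be the smallest scale for which $(U,k,z_i,\mu^\circ)$ is feasible. This scale is determined before `Cover` makes its random choices, so w.h.p. the scale that we use is at most $\mu^\circ$.

Let $V$ be the point set at any time before the next rebuild. At most $z_i$ points of $U$ have been deleted, and the others belong to $V$. Hence $(U,k,z_i,\lambda(V))$ is feasible, which gives $\mu^\circ\le\lambda(V)$. By (1), every cluster has diameter at most $20\lambda(V)\le80\,\mathrm{OPT}_k(V)$.

**Reassignments:** Level $i$ is rebuilt once every $T_i$ updates. For $i<\ell$, a rebuild involves at most $4z_{i+1}\le4\rho T_i$ points. For $i=\ell$, it involves at most $n\le r\rho^\ell\le8\rho T_\ell$ points, since $T_1\ge r/8$. This gives $O(\ell\rho)$ amortized reassignments.

**Update time:** A rebuild spends $O((k+\log n)\log\Delta)$ time per point involved. Our assumption on $n$ implies $\ell\le\log n$, so the amortized update time is $\tilde O(k\rho)$.

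### 2.4 Sharing One Cluster Among the Levels

Now assume that $r<2\ell$. We use only $\ell(k-1)+1\le K$ clusters. Set $T_1=1$ and $\rho=\lceil n^{1/\ell}\rceil$, and define $T_i$ and $z_i$ as before. Then $z_1=0$, so there are no singletons. Moreover, $\rho=O((n/r)^{1/\ell})$, because $r^{1/\ell}\le2$.

**Phases:** We divide time into phases. Let $m=|V|$ at the start of a phase. If $m=0$, the next update starts a new phase. Otherwise, we run `Cover`$(V,k,\lfloor m/4\rfloor,\mu)$ for increasing scales until it succeeds. The largest returned cluster has at least $\lceil m/4k\rceil$ points, and we call its center $a$ the *anchor*.

We rebuild all levels and reset the counter $t$ to $0$. The phase continues for $\lceil m/4k\rceil-1$ further updates, and the update after those starts a new phase.

**Rebuilding:** To try the scale $\mu$ on a set $U$, we give the points of $U\cap B(a,11\mu)$ a label $\star$ that is common to all levels. We then run `Cover`$(U\setminus B(a,11\mu),\,k-1,\,z_i,\,\mu)$. As before, the level uses the first scale that succeeds, and it holds both the returned clusters and the points that it labeled $\star$.

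**Claim 2.3.** *W.h.p., $d(a,V)\le10\lambda(V)$ throughout the phase.*

*Proof.* At most $\lceil m/4k\rceil-1\le\lfloor m/4\rfloor$ points are deleted during the phase. By the argument of Section 2.3, the scale used to choose $a$ is therefore at most $\lambda(V)$. At least one point in the cluster of $a$ is still present. ∎

Partition the current set $V$ into $k$ sets of diameter at most $\lambda(V)$. By Claim 2.3, one of them lies inside $B(a,11\lambda(V))$. So at the last rebuild of each level, the call to `Cover` with $\mu=\lambda(V)$ had a feasible input. As before, every level uses a scale of at most $\lambda(V)$ w.h.p. The cluster $\star$ thus has diameter at most $22\lambda(V)\le88\,\mathrm{OPT}_k(V)$, and the others have diameter at most $20\lambda(V)$.

Rebuilds within phases cause $O(\ell\rho)$ amortized reassignments, as before. The start of a phase involves $O(k)$ points per update of the previous phase. Our assumption on $n$ gives $q\le(n/r)^{1/\ell}$, so
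$$k\le rq\le2\ell\,(n/r)^{1/\ell}.$$
The bounds on reassignments and update time follow. This proves Part 1 of Theorem 1.1.

## 3 Reducing the Reassignments to a Constant (Theorem 1.2)

Let $M=(\lceil\log\Delta\rceil+2)(\lfloor\log n\rfloor+1)$. For a large constant $c$, set
$$\gamma=\lceil36M/\epsilon\rceil,\qquad L=\lceil c\log(nM)\rceil,\qquad\kappa=4k\gamma L.$$

### 3.1 The Algorithm `Layer`

A layer has a fixed scale $\lambda$. Its input is a set $X$, initially empty, that changes through *events*, each of which is the arrival or departure of one point. Every point of $X$ is either *held* in one of the clusters of the layer, or *passed*.

The layer works in consecutive *rounds*. A round that begins with $m=|X|$ lasts for $\max\{1,\lfloor m/2\rfloor\}$ events, and the next round begins immediately afterwards. Let $p=1$ if $m\le\kappa$, and $p=\kappa/m$ otherwise. There are two basic operations.

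- **Flip** $x$: With probability $p$, the point $x$ comes up heads. If it is among the first $4\kappa$ heads of this round, it becomes a *center* and opens a new, empty cluster. It remains a center until the round ends, even if it departs.
- **Offer** $x$: If some center of the current round is within distance $2\lambda$ of $x$, then $x$ joins the cluster of one such center. Otherwise, $x$ is passed.

Flipping a point does not move it. Every cluster has diameter at most $4\lambda$.

*Arrival:* The point is flipped and then offered.

*Departure:* The point is removed from its cluster, or from the set of passed points.

*Start of a round:* We perform three steps.

1. Flip all points of $X$, one at a time.
2. *Trim.* Keep the $\gamma\kappa$ largest nonempty clusters from earlier rounds. Dissolve the others and offer their points.
3. *Reset.* Let $m^\star$ be the largest value of $m$ over the rounds from the last reset (or the first round) up to the current round, inclusive. If $m<m^\star/\gamma$, offer all passed points again and set $m^\star=m$.

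We call the offers in Steps 2 and 3 *re-offers*. A layer has at most $(\gamma+4)\kappa$ clusters at any time.

### 3.2 Our Algorithm: `Cascade`

We chain $M$ layers, with $\lfloor\log n\rfloor+1$ consecutive layers for each scale, in increasing order of scale. The input of the first layer is $V$. The input of every other layer is the set of points passed by the previous one. An update is processed by the layers in order, with each layer producing a sequence of events for the next.

The output consists of the clusters of all layers, together with one cluster for any points passed by the last layer. The number of clusters is at most
$$M(\gamma+4)\kappa+1=O(\epsilon^{-2}kM^3L)=O(\epsilon^{-2}k\log^7(n\Delta)).$$

### 3.3 Analysis of Our Algorithm

**Reassignments:** We first show that re-offers are rare.

**Lemma 3.1.** *A layer that has processed $e$ events has made at most $18e/\gamma$ re-offers.*

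*Proof.* A trim dissolves at most $4\kappa$ clusters. Each is no larger than any of the $\gamma\kappa$ clusters that are kept, so it has at most $m/(\gamma\kappa)$ points. Thus a trim makes at most $4m/\gamma$ re-offers. If the previous round had $e'$ events, then it began with at most $3e'$ points, so $m\le4e'$. In total, the trims make at most $16e/\gamma$ re-offers.

A reset makes at most $m$ re-offers. Since the start of the round that attained $m^\star$, there have been at least $m^\star-m>(\gamma-1)m$ departures. These time intervals are disjoint for different resets. In total, the resets make at most $e/(\gamma-1)\le2e/\gamma$ re-offers. ∎

**Lemma 3.2.** *After $T$ updates, every layer has processed at most $2T$ events, and there have been at most $\epsilon T$ reassignments.*

*Proof.* Let $e_h$ be the number of events processed by layer $h$, so that $e_1=T$. Each event or re-offer in layer $h$ causes at most one event in layer $h+1$. By Lemma 3.1, $e_{h+1}\le(1+18/\gamma)e_h$. Hence
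$$e_h\le\exp(18M/\gamma)\,T\le\exp(1/2)\,T\le2T.$$
A point that is present before and after an update can change its cluster only if some layer re-offers it during that update. The total number of re-offers is at most $M\cdot(18/\gamma)\cdot2T\le\epsilon T$. ∎

**Approximation ratio:** The difficulty is that passed points stay passed for a long time, so they could accumulate over many rounds. We show that they cannot accumulate in one place.

**Claim 3.3.** *W.h.p., the following hold in every round of every layer.*

1. *There are at most $4\kappa$ heads.*
2. *For every flip, say of a point $y$, consider the flips of points in $B(y,\lambda)$ in this round, starting with this flip. If there are at least $\lceil L/p\rceil$ of them, then one of the first $\lceil L/p\rceil$ is heads.*

*Proof.* If $m\le\kappa$, the round has at most $2\kappa$ flips. Otherwise, it has at most $3m/2$ flips, each with bias $\kappa/m$. By a Chernoff bound, the first statement fails with probability $\exp(-\Omega(\kappa))$.

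In the second statement, whether a flip is counted is determined before its outcome is drawn. So even against an adaptive adversary, the statement fails for a given starting flip with probability at most $(1-p)^{\lceil L/p\rceil}\le\exp(-L)$.

By Lemma 3.2, there are $M\cdot\mathrm{poly}(n)$ rounds and flips in total. A union bound completes the proof. ∎

From now on, we assume that the conclusions of Claim 3.3 hold.

**Lemma 3.4.** *After any update, consider a layer with scale $\lambda$ and input $X$. Every set $Q$ of passed points with diameter at most $\lambda$ satisfies $|Q|\le|X|/(2k)$.*

*Proof.* Assume that $Q\neq\emptyset$. Let $x$ be the point of $Q$ whose most recent offer was made last. Let $m_x$ and $p_x$ be the parameters of the round in which this offer was made. We have $p_x<1$, since otherwise $x$ would have been a center and would be held.

Every point of $Q$ has been in $X$ since its own most recent offer. Thus all of $Q$ was in $X$ when $x$ was offered, and every point of $Q$ had already been flipped in that round. Let $y$ be the first point of $Q$ to be flipped in that round, and note that $Q\subseteq B(y,\lambda)$.

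Suppose that $|Q|\ge\lceil L/p_x\rceil$. By Claim 3.3, some point of $B(y,\lambda)$ became a center of that round before $x$ was offered. This center is within distance $2\lambda$ of $x$, so $x$ would be held, a contradiction. Therefore $|Q|<L/p_x=Lm_x/\kappa$.

A reset offers every passed point, so the offer of $x$ was made no earlier than the round of the last reset. If $m$ is the parameter of the current round, we get $m_x\le m^\star\le\gamma m\le2\gamma|X|$. It follows that
$$|Q|\le2\gamma L|X|/\kappa=|X|/(2k).\qquad∎$$

Now consider the layers with scale $\lambda(V)$. The points passed by such a layer form a subset of $V$, so they can be partitioned into $k$ sets of diameter at most $\lambda(V)$. By Lemma 3.4, each of these layers passes at most half of its input. There are more than $\log n$ of them, so the last one passes nothing.

Every point is therefore held by a layer of scale at most $\lambda(V)$. By (1), every nonempty cluster has diameter at most $4\lambda(V)\le16\,\mathrm{OPT}_k(V)$.

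**Update time:** An offer takes $O(\kappa)$ time. Apart from its offers, the start of a round takes $O(m+1)$ time, using linear-time selection among the at most $m$ nonempty clusters. We charge this to the events of the previous round. By Lemmas 3.1 and 3.2, there are $O(MT)$ events and offers in total. The amortized update time is thus $O(M\kappa)=O(\epsilon^{-1}k\log^5(n\Delta))$. This proves Theorem 1.2.

## 4 Lower Bounds (Theorem 1.1, Part 2, and Theorem 1.3)

Throughout this section, $\Lambda=2\alpha$. Our update sequences are fixed, and the bounds hold for every sequence of $\alpha$-approximate clusterings. They therefore apply to offline algorithms, and to every correct run of a randomized algorithm.

### 4.1 Tiered Instances

A *tiered instance* consists of at most $n$ points, divided into *blocks*. The blocks are divided into nonempty *tiers* $0,\dots,H$, where $H\ge1$, and all blocks in tier $h$ have the same size $s_h$. Distinct points in the same block have distance $1$. Points in different blocks, lying in tiers $i\le j$, have distance $\Lambda^{H+1-i}$. This is an ultrametric.

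Every tier $h$ has a *probe*, which is a possibly empty union of earlier tiers. After the probe is deleted, at most $k-1$ blocks must remain in the tiers $0,\dots,h$. For $h=H$, we allow $k$ blocks to remain. Let $P_h$ be the number of points in the probe.

Suppose that exactly the probe of tier $h$ is absent. Choose one center in each remaining block of the tiers $0,\dots,h$ and, if $h<H$, one center in the later tiers. This shows that $\mathrm{OPT}_k\le\Lambda^{H-h}$. Every block of tier $h$ is at distance at least $\Lambda^{H+1-h}>\alpha\Lambda^{H-h}$ from all other blocks. So it is *isolated*: it shares no cluster with another block.

**Lemma 4.1.** *Consider a tiered instance with $K+g$ blocks, where $g\ge1$, and let $\sigma=\min\{s_h/P_h:P_h>0\}$. There is a sequence of at most $5Hn$ updates on which maintaining an $\alpha$-approximate $K$-clustering requires at least $g\sigma/(10H)-1/2$ amortized reassignments.*

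*Proof.* We insert all points and then perform steps $t=1,\dots,2n$. In step $t$, for each tier $h$ such that $P_h>0$ and $P_h$ divides $t$, we delete the probe of $h$ and insert it again. Since $P_0=0$, the number of updates is $T\le n+4Hn\le5Hn$.

For each block $Z$, define
$$f(Z)=\sum_{\text{clusters }C}\max\{0,\ 2|Z\cap C|-|C|\}.$$
A cluster contributes to $f(Z)$ only if $Z$ contains a strict majority of its points. Adding one point to a cluster, or removing one, changes the contribution of that cluster for at most one block, and by at most $1$. So if there are $Y$ reassignments, the total variation of the values $f(Z)$, summed over all blocks, is at most $T+2Y$.

At the start of each step, at most $K$ blocks have $f(Z)>0$. Hence at least $g$ blocks have $f(Z)=0$. An isolated block of tier $h$ has $f(Z)=s_h$, so these $g$ blocks lie in tiers with nonempty probes.

Fix a block $Z$ in a tier $h$ with $P_h>0$, and divide the steps into consecutive windows of length $P_h$. Since $P_h\le n$, each step $t\le n$ lies in a complete window. At some moment in the last step of each complete window, $Z$ is isolated. Thus, if $f(Z)=0$ at the start of any step in the window, then $f(Z)$ varies by at least $s_h$ within the window. It follows that the total variation of $f(Z)$ is at least
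$$\frac{s_h}{P_h}\cdot\big|\{t\le n: f(Z)=0\text{ at the start of step }t\}\big|.$$
Summing over all blocks gives $T+2Y\ge g\sigma n$. Therefore $Y/T\ge g\sigma/(10H)-1/2$. ∎

### 4.2 Proof of Theorem 1.1, Part 2

Let $\rho=\lfloor(n/4r)^{1/\ell}\rfloor$. We have $\rho\ge(n/r)^{1/\ell}/8$, and our assumption on $n$ gives $\rho\ge q^\ell\ge2$. It suffices to prove a lower bound of $(1-r/k)\rho/(80\ell)-1/2$ using an instance with $H\le2\ell$.

**Case 1: $2r\ge k$.** Take $H=\ell$ and $s_h=\rho^h$. Every tier has $k-1$ blocks, except for the last, which has $k$. The probe of a tier consists of all earlier tiers, so $P_h\le2(k-1)\rho^{h-1}$.

The instance has at most $2k\rho^\ell\le4r\rho^\ell\le n$ points. It has $(\ell+1)(k-1)+1$ blocks, so $g=k-r$. Since $\sigma\ge\rho/(2k)$, Lemma 4.1 gives a lower bound of $(1-r/k)\rho/(20\ell)-1/2$.

**Case 2: $2r<k$.** Take $H=2\ell$, and name the tiers, in order,
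$$A_0,\ A'_0,\ A_1,\ A'_1,\ \dots,\ A_{\ell-1},\ A'_{\ell-1},\ A_\ell .$$

- Tier $A_i$ has $2r-1$ blocks of size $\rho^i$, except that $A_\ell$ has $2r$ such blocks.
- Tier $A'_i$ has $k-2r$ blocks of size $(q\rho)^i$.

There are $\ell(k-1)+2r$ blocks, so $g=r$. Any two consecutive tiers have $k-1$ blocks in total, except for the last two, which have $k$. We may therefore let the probe of tier $h$ be the union of the tiers $0,\dots,h-2$.

For $1\le i\le\ell$, the number of points in the tiers before $A_i$ is at most
$$\sum_{j<i}k(q\rho)^j\le2rq\,(q\rho)^{i-1}.\tag{2}$$
For $1\le i<\ell$, these tiers form the probe of $A'_i$, so the ratio $s_h/P_h$ for $A'_i$ is at least $\rho/(2r)$.

For $i\ge1$, the probe of $A_i$ consists of $A_{i-1}$ and the tiers before it. Using (2) and $\rho\ge q^\ell$, it has at most
$$2r\rho^{i-1}+2rq^{i-1}\rho^{i-2}\le4r\rho^{i-1}$$
points. The ratio for $A_i$ is thus at least $\rho/(4r)$.

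Similarly, the whole instance has at most $2r\rho^\ell+2rq^\ell\rho^{\ell-1}\le4r\rho^\ell\le n$ points. Applying Lemma 4.1 with $\sigma\ge\rho/(4r)$ gives a lower bound of $\rho/(80\ell)-1/2$. ∎

**Remark 4.2.** Use the instance of Case 1 with $H=2\ell$ and $\rho=\lfloor(n/2k)^{1/(2\ell)}\rfloor$, provided that $\rho\ge2$. Then $g\ge\ell(k-1)$ and $\sigma\ge\rho/(2(k-1))$, so Lemma 4.1 gives a lower bound of $\rho/40-1/2$. Consequently, when $\Delta\ge n$ and $k\ge2$, constant approximation with $O(1)$ amortized reassignments requires $\Omega(k\log(n/k))$ clusters.

### 4.3 Proof of Theorem 1.3

Let $b=\lceil4\beta(D+1)\rceil$ and $c=\lfloor k/(D+1)\rfloor$. Since $c\ge k/(2(D+1))$, we have $\beta k\le cb/2$.

**The metric:** Consider the complete ordered $b$-ary tree of depth $D$. Let $\pi(w)$ be the position of node $w$ in preorder, starting from $0$ at the root, and let $E=2b^D$. Note that $\pi(w)<E$ for every node $w$. Write $u|_h$ for the ancestor of a leaf $u$ at depth $h$.

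For leaves $u<v$, let $h(u,v)$ be the smallest depth at which their ancestors differ, and define
$$d(u,v)=\Lambda^{E-\pi(u|_{h(u,v)})}.$$
To see that this is an ultrametric, consider leaves $u<v<v'$.

- If $h(u,v)\le h(v,v')$, then $d(u,v')=d(u,v)>d(v,v')$.
- Otherwise, $d(u,v')=d(v,v')>d(u,v)$.

Our point set consists of $c$ copies of the leaves, with points in different copies at distance $\Lambda^E$. Since $b^D\le N$, there are at most $n$ points and the aspect ratio is at most $\Delta$.

**The updates:** We insert all points. We then go through the leaves from left to right, deleting all $c$ copies of each. This takes $2cb^D$ updates. The *checkpoint* of a node $w$ is the moment just before we start deleting the leaves below $w$.

**Claim 4.3.** *At the checkpoint of a node $w$, every cluster has diameter less than $\Lambda^{E-\pi(w)}$.*

*Proof.* Let $u$ be the first leaf below $w$. In each copy, the remaining leaves are $u$ and the sets
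$$G_h=\{v>u:h(u,v)=h\},\qquad 1\le h\le D.$$
The distance between two leaves in $G_h$ is determined by a node that comes after $u$ in preorder. So each $G_h$ has diameter at most $\Lambda^{E-\pi(u)-1}$. Using $c(D+1)\le k$ centers, we get $\mathrm{OPT}_k\le\Lambda^{E-\pi(u)-1}$. The claim follows from $\pi(u)\ge\pi(w)$ and $\alpha<\Lambda$. ∎

**Counting reassignments:** Fix a depth $1\le h\le D$ and a node $v$ at depth $h-1$. The points below $v$ form $cb$ groups of equal size, one for each copy and each child of $v$. Call a point below a child $w$ *still* if its label does not change between the checkpoints of $v$ and $w$.

Consider two still points in different groups, lying below children $w$ and $w'$, where $w$ is no later than $w'$. At the checkpoint of $w$, both points are present, and both have the labels that they had at the checkpoint of $v$. Their distance is at least $\Lambda^{E-\pi(w)}$, so these labels differ by Claim 4.3.

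At most $\beta k\le cb/2$ labels are in use at the checkpoint of $v$. Hence at most half of the groups contain a still point. Summing over the nodes $v$ at depth $h-1$, at least half of all points $x$ are reassigned between the checkpoints of $x|_{h-1}$ and $x|_h$.

For a fixed point, these time intervals are disjoint for different values of $h$. There are therefore at least $Dcb^D/2$ reassignments over $2cb^D$ updates, which proves Theorem 1.3. ∎

## Conclusions and Future Work

We have determined how the number of reassignments in dynamic $k$-center depends on the number of clusters at both ends of the range. With $O(k)$ clusters it is polynomial in $n/k$, with an exponent that drops after every $k-1$ additional clusters. With $k\cdot\mathrm{polylog}(n\Delta)$ clusters it can be made an arbitrarily small constant.

Some gaps remain. The bounds of Theorem 1.1 differ by a factor of $O(\ell^2k/(k-r))$, which matters when $\ell$ is large or $K$ is just below a step. For $\Delta=\mathrm{poly}(n)$, we do not know whether the $\Omega(k\log(n/k))$ clusters of Remark 4.2 already suffice for $O(1)$ reassignments. We also have not optimized the approximation ratios, and it is open whether Theorem 1.2 has a worst-case analogue.
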